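\documentclass[12pt,reqno]{amsart}
\usepackage[left=3cm,top=2cm,right=3cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\begin{document}

\title[A Short Proof for Spectral Clustering of Geometric Graphs]
{A Short Consistency Proof for Multi-Community Spectral Clustering
of Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Allem, Avrachenkov, Hoppen, Manjunath and Sibemberg showed that the $k$
communities of a dense soft geometric block model can be recovered from $k-1$
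eigenvectors of the adjacency matrix, whose eigenvalues may lie deep in the
spectrum. We give a short, self-contained proof of their theorem. Its spectral
part rests on two variance computations: sampled Fourier characters are
approximate eigenvectors, and they account for almost all of the square of the
adjacency matrix. No limiting spectral measure or matrix concentration
inequality is needed. The proof removes one hypothesis and improves the number
of vertices misclassified before local refinement from logarithmic to bounded
in probability. If $k$-means assigns each point to a nearest center, recovery
is exact without refinement.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

Spectral clustering looks for groups in a network by using a few eigenvectors
as coordinates for the vertices. In the stochastic block model of Holland,
Laskey and Leinhardt~\cite{HLL}, where the probability of an edge depends only
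on the communities of its ends, the leading eigenvectors of the adjacency
matrix are the right choice; see Lei and Rinaldo~\cite{LR}. Matters change when
edges also depend on hidden positions, as in the geometric block model of
Galhotra, Mazumdar, Pal and Saha~\cite{GMPS}. The leading eigenvectors may then
describe the positions and ignore the communities.

Avrachenkov, Bobu and Dreveton~\cite{ABD} found that two communities can still
be read from one eigenvector, selected by the location of its eigenvalue.
Allem, Avrachenkov, Hoppen, Manjunath and Sibemberg~\cite{AAHMS} extended this
to any fixed number of communities. Our purpose is to give an elementary proof
of the latter result. We first recall the model and discuss the earlier proofs.
Precise statements follow in Section~\ref{sec:statement}.

\subsection{Soft Geometric Block Model}
Fix $d\geq1$, $k\geq2$ and measurable functions
$F_{in},F_{out}\colon\T^d\to[0,1]$ on the torus $\T^d=\R^d/\Z^d$.
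In~\cite{AAHMS} these functions depend only on the distance to the origin; we
only need them to be even. Let $n$ be a multiple of $k$, and let
$\sigma\colon[n]\to\Z_k=\Z/k\Z$ take each value exactly $n/k$ times. The Soft
Geometric Block Model (SGBM) draws independent uniform points
$X_1,\dots,X_n\in\T^d$. Given these points, it joins each pair $i\neq j$
independently, with probability $F_{in}(X_i-X_j)$ if $\sigma_i=\sigma_j$ and
$F_{out}(X_i-X_j)$ otherwise. We write $A=(a_{ij})$ for the adjacency matrix
and set
\[
\mu_{in}=\int_{\T^d}F_{in},\qquad \mu_{out}=\int_{\T^d}F_{out},\qquad
\theta=\frac{\mu_{in}-\mu_{out}}{k},\qquad \lambda_*=\theta n .
\]
The loss $\ell(\sigma,\hat\sigma)$ of an estimator
$\hat\sigma\colon[n]\to\Z_k$ is the fraction of vertices on which it differs
from $\sigma$, minimized over permutations of the labels. An event holds
\emph{asymptotically almost surely} (a.a.s.) if its probability tends to $1$ as
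$n\to\infty$.

Informally, the main result of~\cite{AAHMS} reads as follows.

\begin{theorem}[{\cite[Theorem 2.3]{AAHMS}}]\label{thm:informal}
Let $\mu_{in}>\mu_{out}>0$. Under conditions on the Fourier coefficients of
$F_{in}$ and $F_{out}$, a.a.s.:
\begin{itemize}
\item[(a)] $A$ has $k-1$ eigenvalues close to $\lambda_*$, and all the others
are far from it;
\item[(b)] $k$-means, applied to the embedding given by their eigenvectors,
misclassifies $o(\log n)$ vertices;
\item[(c)] one round of voting among neighbors corrects all the errors.
\end{itemize}
\end{theorem}

The proof in~\cite{AAHMS}, following Bordenave~\cite{Bor} and~\cite{ABD},
starts by determining the whole limiting spectrum. It computes the limit of
$\E\tr(A/n)^m$ for general $m$ by counting the label patterns of closed walks,
applies Talagrand's inequality to the edges and then to the positions, and
invokes the method of moments. The eigenvectors are then controlled by the
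Davis--Kahan theorem and an optimal alignment of two orthonormal bases.

Avrachenkov, Sibemberg and Van Werde~\cite{ASV} recently gave a more conceptual
route to the limiting spectrum and eigenvectors. They combine the matrix
Bernstein inequality and the theorems of Weyl and Davis--Kahan with the results
of Koltchinskii and Gin\'e~\cite{KG} and Koltchinskii~\cite{Kol} on matrices
sampled from integral operators. They allow general geometries and sparser
graphs, but take independent labels and proportional connectivity functions
(their Remark~3.3 indicates that the approach goes further). In that route the
spectral convergence is supplied by~\cite{KG,Kol}, and the eigenvector estimate
\cite[Proposition 3.2]{ASV} has no rate, so it does not give the bound in~(b).

We prove Theorem~\ref{thm:informal} using only basic linear algebra, Parseval's
identity and the inequalities of Markov and Hoeffding. The main difficulty is
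to exclude a $k$-th eigenvalue near $\lambda_*$, and the idea is as follows.
Each character $\chi$ of the group $\T^d\times\Z_k$, evaluated at the points
$(X_i,\sigma_i)$, gives a unit vector $u_\chi$. Exactly $k-1$ nonconstant
characters depend on the label alone. With $M=A/n$ and $t_\chi$ the Fourier
coefficients of the model, two variance computations give
\[
Mu_\chi\approx t_\chi u_\chi
\qquad\text{and}\qquad
M^2\approx\sum_\chi t_\chi^2\,u_\chi u_\chi^* .
\]
If $M$ had $k$ eigenvalues near $\theta$, some unit combination $v$ of their
eigenvectors would be orthogonal to the $k-1$ label vectors. By the first
relation, $v$ is almost orthogonal to the other $u_\chi$, whose $t_\chi$ are
far from $\theta$. The second relation then gives $Mv\approx0$, which is
impossible for eigenvalues near $\theta>0$. We use $M^2$ because it
concentrates entry by entry, which $M$ does not. Moreover, its expansion
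converges absolutely, so we need no truncation and no estimate of the angles
between the $u_\chi$.

The ingredients have precedents. Sampled eigenfunctions serve as approximate
eigenvectors in~\cite{KG,Bor,ASV}, and positions and labels are merged into one
latent space in~\cite{ASV}. Excluding extra eigenvalues by counting common
neighbors is an idea from quasirandom graphs~\cite{CGW}; see Bolla~\cite{Bol}
for block versions. The label vectors are compared with true eigenvectors
through their residuals already in~\cite{ABD,AAHMS}. Our analysis of $k$-means
is the counting argument of~\cite[Lemma 5.3]{LR}, and the voting step is
treated as in~\cite{ABD,AAHMS}; both are proved here in full. Our contribution
is the argument of the previous paragraph, which replaces the limit theorems.

These are the two procedures of~\cite{AAHMS} that we analyze.

\begin{algo}[Spectral clustering]\label{alg1}
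Take the $k-1$ eigenvalues of $A$ nearest to $\lambda_*$, and let the columns
of $V\in\R^{n\times(k-1)}$ be corresponding orthonormal eigenvectors. Apply
$k$-means to the rows $w_1,\dots,w_n$ of $V$, and return the labelling
$\hat\sigma$.
\end{algo}

\begin{algo}[Local improvement]\label{alg2}
Compute $\hat\sigma$ by Algorithm~\ref{alg1}. Return $\sigma'$, where
$\sigma'_i$ is the most frequent value of $\hat\sigma$ among the neighbors
of~$i$.
\end{algo}

Section~\ref{sec:statement} states the results. The two variance computations
are in Section~\ref{sec:variance}, and Section~\ref{sec:spectral} turns them
into a statement about eigenvalues and eigenvectors.
Section~\ref{sec:consistency} deals with the algorithms, and
Section~\ref{sec:final} contains final remarks.

\section{Statement of the main result}\label{sec:statement}

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_F$ for the
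Frobenius norm, and
$\hat F(z)=\int_{\T^d}F(x)e^{-2\pi\mathrm{i}\langle z,x\rangle}dx$.
Eigenvalues are counted with multiplicity. From now on we assume that
$\mu_{in}>\mu_{out}$ and that
\begin{equation}\label{eq:hyp}
\begin{aligned}
\alpha_z&:=\tfrac1k\bigl(\hat F_{in}(z)+(k-1)\hat F_{out}(z)\bigr)\neq\theta
&&\text{for all }z\in\Z^d,\\
\beta_z&:=\tfrac1k\bigl(\hat F_{in}(z)-\hat F_{out}(z)\bigr)\neq\theta
&&\text{for all }z\in\Z^d\setminus\{0\}.
\end{aligned}
\end{equation}
These are conditions (ii) and (iii) of~\cite[Theorem 2.3]{AAHMS}. We also put
$\beta_0=\theta$, in agreement with the formula for $\beta_z$. Let $\Delta$ be
the distance from $\theta$ to the set
$\{\alpha_z:z\in\Z^d\}\cup\{\beta_z:z\neq0\}$. The Fourier coefficients are
square summable, so they tend to $0$, and~\eqref{eq:hyp} gives
\[
0<\Delta\leq\theta .
\]

As in~\cite[Section 5]{AAHMS}, applying $k$-means means solving the $k$-means
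problem up to a constant factor. That is, we fix any $\gamma\geq1$, and we
accept any labelling $\hat\sigma\colon[n]\to\Z_k$ with centers
$c_s\in\R^{k-1}$, $s\in\Z_k$, whose cost
$\sum_i\norm{w_i-c_{\hat\sigma_i}}^2$ is at most $\gamma$ times the minimum.

\begin{theorem}\label{thm:main}
Consider the SGBM with $\mu_{in}>\mu_{out}$ and~\eqref{eq:hyp}. Fix
$0<\tau<\epsilon<\Delta$ and any sequence $\omega_n\to\infty$. Then a.a.s.\ the
following hold, for every choice of $V$ and every accepted $k$-means solution.
\begin{itemize}
\item[(a)] Exactly $k-1$ eigenvalues $\lambda$ of $A$ satisfy
$|\lambda-\lambda_*|\leq\tau n$. All the others satisfy
$|\lambda-\lambda_*|\geq\epsilon n$.
\item[(b)] The output of Algorithm~\ref{alg1} satisfies
$\ell(\sigma,\hat\sigma)\leq\omega_n/n$.
\item[(c)] The output of Algorithm~\ref{alg2} satisfies
$\ell(\sigma,\sigma')=0$.
\end{itemize}
\end{theorem}

The choice $\omega_n=\tau\log n$ gives~\cite[Theorem 2.3]{AAHMS}. Condition (i)
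of that theorem, on the values of $F_{in}$ and $F_{out}$ at the origin, is not
needed.

The spectral content of Theorem~\ref{thm:main} is isolated in the next result.
Let $M=A/n$, and define the $n\times n$ matrix $\Pi$ and the random variable
$\rho$ by
\begin{equation}\label{eq:Pi}
\Pi_{ij}=\frac{k\,\one\{\sigma_i=\sigma_j\}-1}{n},
\qquad
\rho=\norm{(M-\theta I)\Pi}_F .
\end{equation}
Thus $\Pi$ is the orthogonal projection, of rank $k-1$, onto the vectors that
are constant on each community and have sum zero. For $\delta>0$, let
$P_\delta$ be the orthogonal projection onto the span of the eigenvectors of
$M$ with eigenvalues in $(\theta-\delta,\theta+\delta)$.

\begin{theorem}\label{thm:spectral}
We have $\E\rho^2\leq k/n$. Moreover, for $0<\epsilon<\Delta$, with probability
at least
\[
1-\frac{14}{(\Delta-\epsilon)^4\,n}-\frac{k}{\epsilon^2 n},
\]
the matrix $M$ has exactly $k-1$ eigenvalues in
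$(\theta-\epsilon,\theta+\epsilon)$, each of them is within $\rho$ of $\theta$,
and $\norm{P_\epsilon-\Pi}_F^2\leq2\rho^2/\epsilon^2$.
\end{theorem}

\section{The approximate eigenvectors of the SGBM}\label{sec:variance}

Give the group $\Gamma=\T^d\times\Z_k$ its uniform probability measure, and put
$y_i=(X_i,\sigma_i)$. Define $W(x,0)=F_{in}(x)$ and $W(x,s)=F_{out}(x)$ for
$s\neq0$, so that $i$ and $j$ are joined with probability $W(y_i-y_j)$. The
characters
\[
\chi_{z,q}(x,s)=e^{2\pi\mathrm{i}(\langle z,x\rangle+qs/k)},
\qquad z\in\Z^d,\ q\in\Z_k,
\]
form an orthonormal basis of $L^2(\Gamma)$. The coefficients
$t_\chi=\int_\Gamma W\overline\chi$ are real, since $W$ is even. Summing over
$s$ shows that the coefficient of $\chi_{z,q}$ is $\alpha_z$ if $q=0$ and
$\beta_z$ otherwise. Hence, with $S=\{\chi_{0,q}:q\neq0\}$,
\begin{equation}\label{eq:gap}
t_\chi=\theta\quad\text{for }\chi\in S,
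\qquad
|t_\chi-\theta|\geq\Delta\quad\text{for }\chi\notin S .
\end{equation}
For all $y,y'\in\Gamma$, a change of variables and then Parseval's identity
give
\begin{align}
\int_\Gamma W(y-\xi)\chi(\xi)\,d\xi&=t_\chi\chi(y),\label{eq:eigen}\\
\int_\Gamma W(y-\xi)W(y'-\xi)\,d\xi
&=\sum_\chi t_\chi^2\,\chi(y)\overline{\chi(y')}.\label{eq:parseval}
\end{align}
Taking $y=y'$ shows that $\sum_\chi t_\chi^2\leq1$.

Consider the unit vectors
$u_\chi=n^{-1/2}(\chi(y_i))_{i\in[n]}\in\mathbb{C}^n$. Those with $\chi\in S$
form an orthonormal basis of the range of $\Pi$. The errors in the two
approximations of the introduction are
\[
r_\chi=\norm{(M-t_\chi I)u_\chi}
\qquad\text{and}\qquad
H=M^2-\sum_\chi t_\chi^2\,u_\chi u_\chi^* .
\]

\begin{lemma}\label{lem:variance}
We have $\E r_\chi^2\leq1/n$ for every $\chi$, and $\E\norm{H}_F^2\leq3/n$.
\end{lemma}

\begin{proof}
Since the communities have equal sizes, every bounded measurable $f$ on
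$\Gamma$ satisfies
\begin{equation}\label{eq:balance}
\sum_{h=1}^n\int_{\T^d}f(x,\sigma_h)\,dx=n\int_\Gamma f .
\end{equation}
By~\eqref{eq:eigen}, the $i$-th entry of $n^{3/2}(M-t_\chi I)u_\chi$ is
\[
\sum_{h\neq i}a_{ih}\chi(y_h)-n\int_\Gamma f,
\qquad\text{where } f(\xi)=W(y_i-\xi)\chi(\xi).
\]
Condition on $X_i$. The summands are then independent, have modulus at most
$1$, and have means $\int f(x,\sigma_h)\,dx$. Only the term $h=i$
of~\eqref{eq:balance} is missing, so the displayed variable has mean of modulus
at most $1$ and variance at most $n-1$. Its second absolute moment is therefore
at most $n$. Summing over $i$ gives $n^3\,\E r_\chi^2\leq n^2$.

Similarly, for $i\neq j$, equation~\eqref{eq:parseval} gives
\[
n^2H_{ij}=\sum_{h\neq i,j}a_{ih}a_{jh}-n\int_\Gamma f,
\qquad\text{where now } f(\xi)=W(y_i-\xi)W(y_j-\xi).
\]
Given $X_i$ and $X_j$, the summands are independent Bernoulli variables with
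means $\int f(x,\sigma_h)\,dx$. Two terms of~\eqref{eq:balance} are missing, so
the second moment is at most $2^2+(n-2)=n+2$. On the diagonal, $n^2H_{ii}$ is a
difference of two numbers in $[0,n]$. Hence
$n^4\,\E\norm{H}_F^2\leq n(n-1)(n+2)+n^3\leq3n^3$.
\end{proof}

\section{Proof of Theorem~\ref{thm:spectral}}\label{sec:spectral}

Let $Q$ be the orthogonal projection onto a span of eigenvectors of $M$ whose
eigenvalues are at distance at least $b>0$ from a real number $t$. Expanding
$u\in\mathbb{C}^n$ in an orthonormal eigenbasis shows that
\begin{equation}\label{eq:residual}
\norm{Qu}\leq\norm{(M-tI)u}/b .
\end{equation}
This familiar residual bound, the one-vector case of~\cite{DK}, is all the
perturbation theory we need.

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
By~\eqref{eq:gap} we have $\rho^2=\sum_{\chi\in S}r_\chi^2$, so
$\E\rho^2\leq k/n$ by Lemma~\ref{lem:variance}.

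\smallskip
\emph{There are at most $k-1$ eigenvalues.}
Put $b=\Delta-\epsilon$ and suppose that $\rank P_\epsilon\geq k$. Then the
range of $P_\epsilon$ contains a unit vector $v$ orthogonal to the $k-1$
vectors $u_\chi$ with $\chi\in S$. For $\chi\notin S$,
\eqref{eq:gap} and~\eqref{eq:residual} give
$|v^*u_\chi|\leq\norm{P_\epsilon u_\chi}\leq r_\chi/b$. Also
$\norm{Mv}\geq\theta-\epsilon\geq b$. Therefore
\begin{equation}\label{eq:key}
b^2\leq v^*M^2v=v^*Hv+\sum_{\chi\notin S}t_\chi^2\,|v^*u_\chi|^2
\leq\norm{H}_F+\frac1{b^2}\sum_\chi t_\chi^2r_\chi^2 .
\end{equation}
So $\norm{H}_F^2\geq b^4/4$ or $\sum_\chi t_\chi^2r_\chi^2\geq b^4/2$. By
Lemma~\ref{lem:variance} and $\sum_\chi t_\chi^2\leq1$, these two variables
have means at most $3/n$ and $1/n$. Markov's inequality gives
$\mathbb{P}(\rank P_\epsilon\geq k)\leq14/(b^4n)$.

\smallskip
\emph{There are at least $k-1$ eigenvalues.}
For every $\delta>0$, applying~\eqref{eq:residual} with $Q=I-P_\delta$ and
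$t=\theta$ gives
\begin{equation}\label{eq:trace}
k-1-\tr(P_\delta\Pi)=\sum_{\chi\in S}\norm{(I-P_\delta)u_\chi}^2
\leq\rho^2/\delta^2 .
\end{equation}
Thus $\rank P_\delta\geq\tr(P_\delta\Pi)>k-2$ for all $\delta>\rho$, which
means that at least $k-1$ eigenvalues are within $\rho$ of $\theta$. By
Markov's inequality, $\mathbb{P}(\rho\geq\epsilon)\leq k/(\epsilon^2n)$.

\smallskip
Outside the two exceptional events, the assertions about the eigenvalues
follow. In particular $\rank P_\epsilon=k-1$, and~\eqref{eq:trace} gives
\[
\norm{P_\epsilon-\Pi}_F^2=2(k-1)-2\tr(P_\epsilon\Pi)\leq2\rho^2/\epsilon^2 .
\qedhere
\]
\end{proof}

\section{Consistency of Algorithms~\ref{alg1} and~\ref{alg2}}
\label{sec:consistency}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\omega_n\leq n^{1/3}$. A.a.s.\ the conclusions of
Theorem~\ref{thm:spectral} hold and, by Markov's inequality and
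$\E\rho^2\leq k/n$,
\begin{equation}\label{eq:rho}
\frac{16\gamma n\rho^2}{k\epsilon^2}\leq\omega_n .
\end{equation}
We work on this event, with $n$ large. Then $\rho=O(n^{-1/3})$, so
$\rho\leq\tau$, and (a) follows.

\smallskip
(b) Write $P=P_\epsilon$. Whichever eigenvectors are chosen, $V^TV=I$ and
$VV^T=P$. Let $Z$ be the matrix whose $i$-th row is $c_{\hat\sigma_i}$. The
rows of $\Pi V$ are constant on each community, so $\Pi V$ is a competitor in
the $k$-means problem, and
\[
\norm{Z-V}_F\leq\sqrt\gamma\,\norm{\Pi V-V}_F
=\sqrt\gamma\,\norm{(\Pi-P)V}_F\leq\sqrt\gamma\,\norm{P-\Pi}_F .
\]
Multiplication by $V^T$ on the right preserves the norms of rows. Hence
\begin{equation}\label{eq:Z}
\norm{ZV^T-\Pi}_F^2\leq\bigl(\norm{Z-V}_F+\norm{P-\Pi}_F\bigr)^2
\leq8\gamma\rho^2/\epsilon^2 .
\end{equation}
Call a vertex \emph{good} if its row in $ZV^T-\Pi$ has norm less than
$\frac12\sqrt{2k/n}$. By~\eqref{eq:rho} and~\eqref{eq:Z}, at most
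$\omega_n<n/k$ vertices are not good, so every community has a good vertex.

By~\eqref{eq:Pi}, rows of $\Pi$ from different communities are at distance
$\sqrt{2k/n}$. Vertices with the same label under $\hat\sigma$ have the same
row in $ZV^T$, so good vertices of different communities have different labels.
The $k$ communities thus use disjoint nonempty sets of labels on their good
vertices. There are only $k$ labels, so each set is a singleton. After
permuting the labels, $\hat\sigma$ agrees with $\sigma$ on all good vertices,
which proves~(b).

\smallskip
(c) Let $N_s(i)$ be the number of neighbors of $i$ in community $s$. Given
$X_i$, it is a sum of independent Bernoulli variables, and its mean is
$(n/k-1)\mu_{in}$ if $s=\sigma_i$ and $n\mu_{out}/k$ otherwise. Hoeffding's
inequality~\cite{Hoe} states that a sum of at most $n$ independent
$[0,1]$-valued variables deviates from its mean by $a>0$ or more with
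probability at most $2e^{-2a^2/n}$. Take $a=n^{2/3}$ and a union bound over the
$kn$ pairs $(i,s)$. Then a.a.s., uniformly in $i$ and $s$,
\begin{equation}\label{eq:degrees}
N_s(i)=\frac{n\mu_{out}}{k}+\theta n\,\one\{s=\sigma_i\}+O(n^{2/3}).
\end{equation}
Using $\hat\sigma$ in place of $\sigma$ changes each count by at most
$\omega_n$. So at every vertex $i$ the label $\sigma_i$ wins the vote, by a
margin of $\theta n-O(n^{2/3})>0$.
\end{proof}

This completes the proof of the main theorem. We add a complement, which shows
that the vote is needed only when the $k$-means solution leaves some point with
a center that is not the nearest one.

\begin{proposition}\label{prop:exact}
Under the hypotheses of Theorem~\ref{thm:main}, a.a.s.\ every accepted
$k$-means solution that assigns each $w_i$ to a nearest center satisfies
$\ell(\sigma,\hat\sigma)=0$.
\end{proposition}

\begin{proof}
We stay on the events of the preceding proof and show that all vertices are
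good. As is usual in entrywise analysis (see~\cite{AFWZ}), we apply the
eigenvalue equation once more. Let $v_j$ be the columns of $V$, with
$Mv_j=\nu_jv_j$, and put $C=\sum_j(1-\theta/\nu_j)v_jv_j^T$. Then
$MC=(M-\theta I)P$, and $\norm{C}_F=O(\rho)$ because $|\nu_j-\theta|\leq\rho$.
We have
\[
\theta(P-\Pi)=M(P-\Pi-C)+(M-\theta I)\Pi .
\]
The rows of $M$ have norm at most $n^{-1/2}$, so those of the first term on the
right have norm $O(\rho n^{-1/2})=O(n^{-5/6})$. The same bound holds for the
second term, since~\eqref{eq:degrees} gives
\[
(M\Pi)_{ij}=\frac1{n^2}\Bigl(kN_{\sigma_j}(i)-\sum_sN_s(i)\Bigr)
=\theta\,\Pi_{ij}+O(n^{-4/3}).
\]
Writing $\Pi_i$ for the $i$-th row of $\Pi$, we obtain
$\norm{w_iV^T-\Pi_i}=O(n^{-5/6})$, uniformly in $i$.

By~\eqref{eq:Z} and averaging, the community of $i$ contains a vertex $j$ with
$\norm{c_{\hat\sigma_j}V^T-\Pi_j}=O(n^{-5/6})$. Since $\Pi_j=\Pi_i$, it follows
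that
$\norm{w_i-c_{\hat\sigma_i}}\leq\norm{w_i-c_{\hat\sigma_j}}=O(n^{-5/6})$.
Hence $\norm{c_{\hat\sigma_i}V^T-\Pi_i}=O(n^{-5/6})$, and $i$ is good for
large~$n$.
\end{proof}

\section{Final remarks}\label{sec:final}

The recovery theorem of~\cite{AAHMS} requires information about one spectral
window only, and inequality~\eqref{eq:key} obtains it from walks of length one
and two. We do not reprove the almost sure convergence of the whole spectral
measure~\cite[Theorem 2.1]{AAHMS}, which is of independent interest. The bounds
in Theorem~\ref{thm:spectral} hold for every $n$ divisible by $k$, and they
depend on $d$, $F_{in}$ and $F_{out}$ only through $\Delta$. Moving each point
to a nearest center never increases the $k$-means cost, so the extra condition
in Proposition~\ref{prop:exact} can always be arranged. We close with two
questions.
\begin{enumerate}
\item Common-neighbor counts stop concentrating once the edge probabilities are
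scaled down to order $n^{-1/2}$. Is there an equally elementary argument for
all superlogarithmic average degrees, the range considered in~\cite{ASV}?
\item If the connectivity functions vary with $n$ and $\epsilon=\Delta/2$, the
failure bound in Theorem~\ref{thm:spectral} tends to $0$ when
$\Delta\gg n^{-1/4}$. How small may $\Delta$ be before Algorithm~\ref{alg1}
fails?
\end{enumerate}

\end{document}
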